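# NEGATIVE ASSOCIATION AND THE VARIANCE OF THE SUM: EXPONENTIAL INEQUALITIES AND LIMIT LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For negatively associated random variables, Bennett's inequality involves the sum of the variances, which may be much larger than the variance of the sum. We ask what the latter says about the distribution of the sum. For bounded summands, it enters the inequality as a factor in front of the exponential, and in general it cannot be moved into the exponent. The second assertion follows from a description of all limit laws of centered negatively associated arrays which satisfy Lindeberg's condition and have bounded sums of variances. They are exactly the centered laws with a bounded Stein kernel, singular parts being allowed. Next, suppose that the summands have a uniformly bounded exponential moment, and that sums of $k$ consecutive terms have variance $O(k^{2H})$, $0<H\le 1/2$. Then the tails of $S_n/n^H$ are at most $6\exp(-cx^{1/(1-H)})$ for $x\le n^{1-H}$. For $H<1/2$, a stationary counterexample shows that this power of $x$ cannot be raised, and that the central limit theorem may fail.

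**1. Introduction and Summary.** Let $X_1,\dots,X_n$ be centered, negatively associated (NA) random variables (r.v.'s), and set
$$S_n=\sum_{i=1}^nX_i,\qquad s_n^2=\sum_{i=1}^n\mathcal EX_i^2,\qquad \sigma_n^2=\mathcal ES_n^2 .$$
Roussas (1996) showed that, if $|X_i|\le M$, the inequality of Bennett (1962),
$$P(|S_n|\ge t)\le 2\exp\left[-t^2/(2s_n^2+\tfrac23Mt)\right],\tag{1.1}$$
holds as it does under independence. In his Remark 2.1, he noted that independence is also what permits one to read $s_n^2$ as $\sigma_n^2$, and he retained the first reading. Under negative association $\sigma_n\le s_n$, and schemes such as stratified sampling are designed to make the ratio small. What, then, does $\sigma_n$ say about the tails of $S_n$? More generally, which laws can $S_n$ approach when $\sigma_n$ and $s_n$ differ?

The general inequalities known to us compare $S_n$ with a sum of independent r.v.'s, and so do not involve $\sigma_n$. This is true of the convex comparison theorem of Shao (2000) and of the bounds in Zhang (2020). More is known under additional structure. Bertail and Clémençon (2016) captured the reduction in variance for rejective sampling, and a sum of strongly Rayleigh indicators is distributed as a sum of independent ones (Borcea et al. (2009)). As for limits, Newman (1984) proved that $S_n/\sqrt n$ is asymptotically normal for stationary NA sequences with finite variance; see Wiroonsri (2017) for rates. His limit is degenerate when $\sigma_n^2=o(n)$.

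In Section 2, an inequality like (1.1) is obtained with an additional factor, which is of order $(\sigma_n+M)^2/s_n^2$ at most when $t\ge s_n$. Section 3 contains the main result, Theorem 3.1. The law $\mu$ of a r.v. $S$ is a limit law of a centered NA array, with Lindeberg's condition and bounded $s_n$, if and only if $\mathcal ES=0$ and
$$\mathcal E(S;S>y)\,dy\le C\,\mu(dy)$$
for some finite $C$. In Section 4, it is shown that control of the variances of all blocks does change the exponent, and a counterexample matches the bound up to a logarithmic factor in the exponent. Section 5 gives applications, among them the sharpness of the inequality of Section 2 for small summands.

Unless otherwise stated, limits refer to $n\to\infty$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**2. A Bennett-Type Inequality with Both Variances.** We first recall the notions to be used.

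**Definition 2.1.** A family of r.v.'s is *negatively associated* if $Cov(f(X_i,i\in A),g(X_i,i\in B))\le0$ for all disjoint finite sets $A,B$ and all bounded, coordinatewise nondecreasing $f,g$.

The following facts are standard (Lehmann (1966), Joag-Dev and Proschan (1983), Bulinski and Shashkin (2007)). It suffices to test smooth Lipschitz $f,g$. Negative association is preserved by nondecreasing functions of disjoint groups, by a change of all signs, by unions of independent families, and by limits in distribution. A pair $(U,V)$ is NA if and only if $P(U>x,V>y)\le P(U>x)P(V>y)$ for all $x,y$.

Let such a pair take values in a bounded rectangle, on which $\phi$ is smooth and $\partial^2\phi/\partial x\partial y\ge0$. Integrating the last inequality against this derivative gives
$$\mathcal E\phi(U,V)\le\mathcal E\phi(U',V),\tag{2.1}$$
where $U'$ is a copy of $U$ independent of $V$.

**Lemma 2.1.** *Let $X_1,\dots,X_n$ be centered NA r.v.'s with $|X_i|\le M$. Set $\omega=\sigma_n+2M$ and $F(\lambda)=\mathcal E\cosh(\lambda S_n)-1$. Then, for $0<\lambda\le1/(2M)$:*
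$$F'(\lambda)\le\lambda\sigma_n^2+\lambda s_n^2\left[e^{2\lambda M}F(\lambda)+\lambda^2\omega^2\right].$$

**Proof.** Set $\delta=\lambda M$, $\beta=(1-\delta^2)^{1/2}$ and $g(z)=\sinh(\lambda z)-\beta\lambda z$. For $|x|\le M$ and $w=\lambda(x+y)$:
$$\frac{\partial^2}{\partial x\partial y}\,[xg(x+y)]\ge\lambda(\cosh w-\delta|\sinh w|-\beta)\ge0 .$$
Apply (2.1) to $X_i$ and $T_i=S_n-X_i$. Since $X_i'$ is centered and independent of $T_i$, the mean value theorem yields:
$$\mathcal EX_ig(S_n)\le\mathcal EX_i'[g(T_i+X_i')-g(T_i)]\le\lambda\,\mathcal EX_i^2\cdot\mathcal E[\cosh(\lambda|S_n|+2\delta)-\beta].\tag{2.2}$$
For $w\ge0$ we have $\sinh w\le\cosh w-1+w$, and hence
$$\cosh(w+2\delta)\le e^{2\delta}(\cosh w-1)+w\sinh2\delta+\cosh2\delta .$$
As $\delta\le1/2$, we also have $\sinh2\delta\le4\delta$ and $\cosh2\delta-\beta\le4\delta^2$. The last expectation in (2.2) is therefore at most
$$e^{2\delta}F(\lambda)+4\lambda\sigma_n\delta+4\delta^2\le e^{2\delta}F(\lambda)+\lambda^2\omega^2 .$$
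Sum over $i$, and observe that $\mathcal ES_ng(S_n)=F'(\lambda)-\beta\lambda\sigma_n^2$. ■

**Theorem 2.1.** *Let $X_1,\dots,X_n$ be centered NA r.v.'s with $|X_i|\le M$. Then, for every $t>0$, with $v=s_n^2+2Mt$:*
$$P(|S_n|\ge t)\le\frac{16(\sigma_n+2M)^2}{\min(t^2,v)}\exp\left(-\frac{t^2}{2v}\right).\tag{2.3}$$

**Proof.** Assume $s_n>0$, and set $x=t^2/v$. If $x\le1$, Chebyshev's inequality gives (2.3). Let $x>1$ and $\lambda=t/v$. For $0<r\le\lambda$, we have $s_n^2e^{2rM}\le s_n^2/(1-2\lambda M)=v$, so that Lemma 2.1 gives $F'(r)\le vrF(r)+\omega^2(r+vr^3)$. Since $F(0)=0$:
$$F(\lambda)\le\omega^2e^{v\lambda^2/2}\int_0^\infty(r+vr^3)e^{-vr^2/2}dr=\frac{3\omega^2}{v}e^{x/2}.$$
Finally, $P(|S_n|\ge t)\le F(\lambda)/(\cosh x-1)$, and $\cosh x-1=e^x(1-e^{-x})^2/2\ge3e^x/16$. ■

**Remark 2.1.** The exponents in (1.1) and (2.3) differ by at most $Mt^3/s_n^4$. Thus, for $t\ge s_n$ and $Mt^3\le s_n^4$, the bound (1.1) has been multiplied by a factor of order $(\sigma_n+M)^2/s_n^2$.

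**3. Limit Laws.** Call an array $\{X_{ni}\}$ *admissible* if each row is a finite family of centered NA r.v.'s with finite variances, and
$$\sum_i\mathcal E(X_{ni}^2;|X_{ni}|>\varepsilon)\to0\quad\text{for every }\varepsilon>0 .$$
The symbols $S_n,s_n,\sigma_n$ now refer to the $n$th row. Let $\mathcal L$ be the set of limit laws of $S_n$ for admissible arrays with $s_n\to1$. Since $\sigma_n\le s_n$, these laws are centered and have variance at most 1. Rows of independent r.v.'s produce only $N(0,1)$.

**Lemma 3.1.** *An admissible array with $s_n\to1$ may be replaced by one with $s_n\to1$ and $|X_{ni}|\le M_n\to0$, changing $S_n$ by $o(1)$ in $L^2$. For the new array and an independent copy $\{X'_{ni}\}$ of it:*
$$\sum_iX_{ni}^2\to1,\qquad\sum_iX_{ni}X'_{ni}\to0\qquad\text{in }L^2.\tag{3.1}$$

**Proof.** Choose $\varepsilon_n\to0$ so slowly that Lindeberg's condition holds with $\varepsilon_n$. Replace $X_{ni}$ by $\max(-\varepsilon_n,\min(X_{ni},\varepsilon_n))$, centered. Both this r.v. and the remainder are nondecreasing functions of $X_{ni}$. The variance of the sum of the remainders is thus at most the sum of their variances, which tends to 0. This proves the first assertion.

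The squared positive parts of the $X_{ni}$ are NA, and so are the squared negative parts. Hence $Var(\sum_i X_{ni}^2)\le2M_n^2s_n^2\to0$. Next, let $c_{ij}=\mathcal EX_{ni}X_{nj}$. Then $\sum_{i\ne j}|c_{ij}|=s_n^2-\sigma_n^2$, and
$$\mathcal E\Big(\sum_i X_{ni}X'_{ni}\Big)^2=\sum_{i,j}c_{ij}^2\le2M_n^2s_n^2\to0 .\qquad■$$

The next result reduces membership in $\mathcal L$ to a condition on pairs. Its proof uses the two-copy device for random projections (see Diaconis and Freedman (1984)). The array constructed in it consists of increments of a Brownian bridge with a random endpoint, as in Kallenberg (1973).

**Proposition 3.1.** *Let $S$ be centered with finite variance and law $\mu$, and let $Z$ be standard normal and independent of $S$. Then $\mu\in\mathcal L$ if and only if, for every $0<\theta<1$, the pair*
$$U=\theta S+\sqrt{\theta(1-\theta)}\,Z,\qquad V=S-U\tag{3.2}$$
*is NA. In that case the array may be chosen with $|X_{ni}|\le M_n\to0$ and $\sigma_n^2\to\mathcal ES^2$.*

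**Proof.** Let $\mu\in\mathcal L$, and take two copies of an array as in Lemma 3.1. Let $\eta_i$ be independent Bernoulli r.v.'s with mean $\theta$, independent of both. Set $U_n=\sum_i\eta_iX_{ni}$ and $V_n=S_n-U_n$. Define $S_n',U_n',V_n'$ from the second copy, with the *same* $\eta_i$. Conditioning on the $\eta_i$ gives, for bounded continuous nondecreasing $f,g$:
$$\mathcal Ef(U_n)g(V_n)\le\mathcal Ef(U_n)g(V_n').\tag{3.3}$$
Given the two arrays, the characteristic function of $(U_n-\theta S_n,U_n'-\theta S_n')$ at $(a,b)$ is
$$\exp\Big\{-\tfrac12\theta(1-\theta)(1+O(M_n))\sum_i(aX_{ni}+bX'_{ni})^2\Big\}.$$
By (3.1), this tends in probability to $\exp\{-\theta(1-\theta)(a^2+b^2)/2\}$. Hence $(U_n,V_n)$ and $(U'_n,V'_n)$ converge jointly to independent copies of $(U,V)$. Now pass to the limit in (3.3).

Conversely, let $Z_1,\dots,Z_n$ be independent standard normal r.v.'s, independent of $S$, with average $\bar Z$. Set
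$$X_{ni}=S/n+(Z_i-\bar Z)/\sqrt n,\qquad i=1,\dots,n.\tag{3.4}$$
Then $S_n=S$ and $s_n\to1$. Lindeberg's condition holds because $nX_{n1}^2\to Z_1^2$ in $L^1$. If $A$ has $\theta n$ elements, the sums over $A$ and $A^c$ form a pair $(U,V)$ as in (3.2). By normality, the residuals $(X_{ni}-U/|A|)_{i\in A}$, the residuals $(X_{ni}-V/|A^c|)_{i\in A^c}$, and $(U,V)$ are mutually independent. Integrating out the residuals turns nondecreasing functions of the two groups into nondecreasing functions of $U$ and of $V$. The row is therefore NA. Lemma 3.1 gives the last assertion. ■

To make this criterion explicit, the following quantity is introduced.

**Definition 3.1.** For a centered r.v. $S$ with law $\mu$, set $h(y)=\mathcal E(S;S>y)\ge0$. Let $\tau(\mu)$ be the least $c$ for which $h(y)\,dy\le c\,\mu(dy)$ as measures, with $\tau(\mu)=\infty$ if there is none.

If $\mu$ has a density $p$, then $h/p$ is its Stein kernel (Stein (1986)), and $\tau(\mu)$ is the essential supremum of the kernel. By Fubini's theorem,
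$$\mathcal ESg(S)=\int g'(y)h(y)\,dy\tag{3.5}$$
for smooth nondecreasing $g$. Thus $\tau(\mu)\le c$ means that $\mathcal ESg(S)\le c\,\mathcal Eg'(S)$ for all such $g$, and it suffices to test compactly supported $g'$. In particular, $\mathcal ES^2\le\tau(\mu)$. Multiplying $S$ by $a\ne0$ multiplies $\tau$ by $a^2$. The first assertion below is well known; see Saumard (2019).

**Lemma 3.2.** *Let $S$ be centered with a continuous density $p$ satisfying $h\le p/100$. Then $\mathcal Ee^{xS}\le e^{x^2/200}$ for all real $x$. Moreover, for $b\ge0$ and $0\le x\le\max(50b,5)$:*
$$\mathcal E(Se^{x(S-b)};S>b)\le2h(b).\tag{3.6}$$

**Proof.** For $y\ge0$, $h'(y)=-yp(y)\le-100yh(y)$. Hence $h(b+r)\le h(b)e^{-100br-50r^2}$ for $r\ge0$. The same applies to $-S$, so all exponential moments are finite. By (3.5), $\mathcal ESe^{xS}\le(x/100)\mathcal Ee^{xS}$ for $x\ge0$, and likewise for $-S$. Integration gives the first assertion. The left-hand side of (3.6) equals
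$$h(b)+x\int_0^\infty e^{xr}h(b+r)\,dr\le h(b)\Big[1+x\int_0^\infty e^{(x-100b)r-50r^2}dr\Big].$$
If $x\le50b$, the second term in brackets is at most 1. If $x\le5$, it is at most $\frac12e^{1/8}\sqrt{2\pi}\,\Phi(\frac12)<1$. ■

**Theorem 3.1.** *(i) If $\mu\in\mathcal L$, then $\tau(\mu)\le1$.*

*(ii) If $\mu$ is centered and $\tau(\mu)\le1/100$, then $\mu\in\mathcal L$.*

*(iii) A law $\mu$ is the limit law of $S_n$ for some admissible array with $\sup s_n<\infty$ if and only if it is centered and $\tau(\mu)<\infty$.*

**Remark 3.1.** Every centered law on a compact interval which dominates a positive multiple of Lebesgue measure there has $\tau<\infty$. Limits may thus have atoms, singular parts and any number of modes. On the other hand, their support has no gaps, since $h>0$ in the interior of its convex hull. For example, the symmetric law on $\{-\frac12,\frac12\}$ is never such a limit, although it is smaller than $N(0,1)$ in the convex order. A discrete counterpart of (i) is known in Poisson approximation (Papadatos and Papathanasiou (2002), Daly et al. (2012)). The main work lies in (ii).

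**Remark 3.2.** The normal law shows that the constant in (i) is exact. The best constant in (ii) is not determined here, but 1 will not do. Indeed, $\mu=\frac12\delta_0+\frac12N(0,1)$ has $\tau=1$. For $\theta=\frac12$, $x>0$ and $q=\Phi(-\sqrt2x)$, we have $P(U>x,V>x)=q^2/2$, whereas $P(U>x)P(V>x)\sim q^2/4$ as $x\to\infty$.

**Proof of Theorem 3.1.** (i) Take an array as in Lemma 3.1, and a smooth nondecreasing $g$ with compactly supported derivative. Since $\mathcal EX_{ni}g(S_n-X_{ni})\le0$:
$$\mathcal ES_ng(S_n)\le\sum_i\mathcal EX_{ni}[g(S_n)-g(S_n-X_{ni})]=\mathcal E\Big[g'(S_n)\sum_iX_{ni}^2\Big]+O(M_n).$$
By (3.1) and uniform integrability, $\mathcal ESg(S)\le\mathcal Eg'(S)$.

(ii) We verify the criterion of Proposition 3.1. Replacing $S$ by $\sqrt{1-\varepsilon}\,S+\sqrt\varepsilon\,Z'/10$, with $Z'$ an independent standard normal r.v., preserves the hypothesis, by (3.5). As the criterion passes to weak limits, we may assume that $S$ has a positive continuous density $p\ge100h$. Interchanging $U$ and $V$, we may assume $\theta\le1/2$. Set
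$$\kappa=\sqrt{\theta(1-\theta)},\qquad\alpha=\theta/\kappa,\qquad\zeta=U/\kappa=Z+\alpha S .$$
Then $\alpha/2\le\kappa\le\alpha\le1$ and $V=S-\kappa\zeta$. With $B=\{V>y\}$, it must be shown that
$$\Delta(u)=P(\zeta\le u,B)-P(\zeta\le u)P(B)\ge0\quad\text{for all }u.$$
Changing the signs of $S$ and $Z$, we may assume $y\ge0$.

The density of $(S,\zeta)$ is $p(s)\varphi(z)e_z(s)$, where $e_z(s)=\exp(\alpha zs-\alpha^2s^2/2)$. Write $b=y+\kappa z$ and $D=e_z(b)h(b)$, and define
$$K(z)=\mathcal E(e_z(S);S>b),\qquad L(z)=\mathcal E(e_z(S);S\le b),\qquad m=K+L .$$
Then
$$\Delta(u)=\int_{-\infty}^u\Big[\frac{K(z)}{m(z)}-P(B)\Big]m(z)\varphi(z)\,dz,\qquad\Delta(\pm\infty)=0.\tag{3.7}$$
Since $\kappa p(b)\ge50\alpha h(b)$, differentiation gives
$$K'\le\alpha\,\mathcal E(Se_z(S);S>b)-50\alpha D,\qquad L'\ge\alpha\,\mathcal E(Se_z(S);S\le b)+50\alpha D.\tag{3.8}$$

*Step 1: $K$ is nonincreasing, and*
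$$K'/K\le-24\alpha\max\{b,h(0)\}\quad\text{whenever }b\ge0.\tag{3.9}$$
If $b<0$, then $z<0$ and $|b|\le\kappa|z|$. Hence $e_z\ge1$ on $[b,0]$ and $e_z\le1$ on $[0,\infty)$, so that $\mathcal E(Se_z(S);S>b)\le h(b)\le D$. Thus $K'\le0$.

If $b\ge0$, set $x=\alpha\max(z,0)\le2b$. For $s\ge b$ we have $e_z(s)\le e_z(b)e^{x(s-b)}$. By (3.6) and (3.8), $K'\le-48\alpha D$. Moreover, $S$ and $e^{x(S-b)}$ have nonnegative covariance given $S>b$, so that
$$K(z)\,\mathcal E(S\mid S>b)\le e_z(b)\,\mathcal E(Se^{x(S-b)};S>b)\le2D .$$
As $\mathcal E(S\mid S>b)\ge\max\{b,h(0)\}$, (3.9) follows.

*Step 2: $K/m$ is nonincreasing on $(-\infty,z_1]$ and on $[z_2,\infty)$, where $z_1=-2y/\kappa$ and $z_2=-5/\alpha$.*

Suppose first that $b\le0$ and $\alpha|z|\le\max(50|b|,5)$. For $s\le b$ we have $e_z(s)\le e_z(b)e^{\alpha|z|(b-s)}$. Inequality (3.6), applied to $-S$, gives $\mathcal E(|S|e_z(S);S\le b)\le2D$. Hence $L'\ge0$, and $(K/m)'\le0$ by Step 1. This covers $z\le z_1$, where $b\le-\kappa|z|/2$ and so $\alpha|z|\le4|b|$. It also covers those $z\ge z_2$ for which $b\le0$.

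If $z\ge z_2$ and $b>0$, apply (3.6) to $-S$ at the point 0 to obtain
$$-m'(z)\le\alpha\,\mathcal E(|S|e_z(S);S<0)\le2\alpha h(0).$$
By Jensen's inequality, $m\ge\exp(-\mathcal ES^2/2)\ge1/2$. Thus $m'/m\ge-4\alpha h(0)\ge K'/K$, by (3.9).

*Step 3: $\Delta(u)\ge0$ if $z_1\le u\le z_2$.*

Set $x=\alpha|u|$, so that $|u|\ge x\ge5$. Since $y\ge\kappa|u|/2$, we have $b\ge\kappa(z-u/2)$. Integrating (3.9) from $u/2$ to $u/4$ gives $K(u/4)\le K(u)e^{-3x^2/8}$. By Step 1, and since $\Phi(u/4)\le\frac12e^{-u^2/32}$:
$$P(\zeta\le u,B)\ge K(u)\Phi(u),\qquad P(\zeta>u,B)\le K(u)\big[\Phi(u/4)+e^{-3x^2/8}\big]\le K(u)e^{-x^2/32}.$$
By Lemma 3.2, $m(z)\le e^{\alpha^2z^2/200}$. The usual bounds on normal tails then yield
$$P(\zeta\le u)\le\frac{\varphi(u)e^{x^2/200}}{0.99|u|}\le\frac{1+u^{-2}}{0.99}\,\Phi(u)e^{x^2/200}\le1.1\,\Phi(u)e^{x^2/200}.$$
Also, $P(\zeta>u)\ge0.9$ by Chebyshev's inequality. Therefore:
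$$\begin{aligned}\Delta(u)&=P(\zeta\le u,B)P(\zeta>u)-P(\zeta>u,B)P(\zeta\le u)\\&\ge K(u)\Phi(u)\big[0.9-1.1e^{-25(1/32-1/200)}\big]>0 .\end{aligned}$$

By (3.7), on an interval where $K/m$ is nonincreasing, $\Delta$ is at least the smaller of its values at the endpoints. If $z_1\ge z_2$, Step 2 applies to the whole line. Otherwise, it applies to the two half-lines, and Step 3 covers the interval between them. In either case $\Delta\ge0$.

(iii) Pass to a subsequence with $s_n\to s$. If $s=0$, then $\mu=\delta_0$ and $\tau(\mu)=0$. Otherwise, (i) and a change of scale give $\tau(\mu)\le s^2$. The converse follows from (ii) by a change of scale. ■

**4. Sequences with Sublinear Variance.** So far only the variance of the whole sum has been used. Suppose now that the variances of all blocks are controlled:
$$\mathcal E(X_{i+1}+\dots+X_{i+k})^2\le M^2k^{2H}\quad\text{for all }i,k,\tag{4.1}$$
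where $0<H\le1/2$. Let $\|Y\|=\inf\{b>0:\mathcal E\cosh(Y/b)\le2\}$. Note that $|Y|\le M$ implies $\|Y\|\le M$. If $T_1,\dots,T_N$ are sums of NA r.v.'s over disjoint blocks and $\|T_j\|\le b$, the product inequality (2.12) of Roussas (1996) gives
$$\mathcal E\exp\Big(\pm\sum_jT_j/b\Big)\le\prod_j\mathcal E\exp(\pm T_j/b)\le4^N.\tag{4.2}$$

**Lemma 4.1.** *Let $X_1,\dots,X_n$ be centered NA r.v.'s satisfying $\|X_i\|\le M$ and (4.1). Then every sum $T$ of at most $k$ consecutive terms has $\|T\|\le C_HMk^H$, where $C_H\ge1$ depends only on $H$.*

**Proof.** Let $b(k)$ be the largest norm of such a sum, and fix an integer $N$ with $N^H\ge2$. Let $T$ be a sum of at most $Nk$ consecutive terms, and set $b=\max\{b(k),2^NM(Nk)^H\}$. By (4.2), $\mathcal E\cosh(T/b)\le4^N$. Use $\cosh w-1\le\frac12w\sinh w$, $\sinh^2w\le\cosh2w$, and the Cauchy–Schwarz inequality to obtain:
$$\mathcal E\cosh\frac T{2b}-1\le\frac{(\mathcal ET^2)^{1/2}}{4b}\,2^N\le1 .$$
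Thus $b(Nk)\le\max\{2b(k),2^{N+1}M(Nk)^H\}$. Since $b(1)\le M$, induction gives $b(N^j)\le2^{N+1}MN^{jH}$. The result follows by monotonicity. ■

**Theorem 4.1.** *Under the assumptions of Lemma 4.1, there is $c_H>0$, depending only on $H$, such that for $0<x\le n^{1-H}$:*
$$P(|S_n|\ge xMn^H)\le6\exp\big(-c_Hx^{1/(1-H)}\big).\tag{4.3}$$
*If $|X_i|\le M$, this holds for all $x>0$.*

**Proof.** Let $N$ be the integral part of $(x/(6C_H))^{1/(1-H)}$, so that $N\le n$. It suffices to bound the probability by $2e^{-N}$, and we may assume $N\ge1$. Split $\{1,\dots,n\}$ into $N$ blocks of length at most $2n/N$. By Lemma 4.1, (4.2) and Markov's inequality, the probability is at most
$$2\cdot4^N\exp\big(-xN^H/(2C_H)\big)\le2\cdot4^Ne^{-3N}\le2e^{-N}.$$
If $|X_i|\le M$ and $x>n^{1-H}$, the probability is 0. ■

For $H<1/2$, (4.3) gives concentration at the scale $n^H$, while (1.1) gives it only at the scale $s_n$, typically $\sqrt n$. The power of $x$ is then less than 2. To show that this cannot be avoided, we use a variant of the usual argument for negatively correlated normal r.v.'s.

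**Lemma 4.2.** *Let $W$ be a standard normal vector, and let $\phi_i$ be Lipschitz functions with $\langle\nabla\phi_i(w),\nabla\phi_j(w')\rangle\le0$ for $i\ne j$ and almost all $w,w'$. Then the $\phi_i(W)$ are NA.*

**Proof.** For Lipschitz $f,g$ and an independent copy $W'$ (see Houdré et al. (1998)):
$$Cov(f(W),g(W))=\int_0^1\mathcal E\big\langle\nabla f(W),\nabla g(rW+\sqrt{1-r^2}\,W')\big\rangle\,dr .$$
If $f$ and $g$ are smooth nondecreasing functions of disjoint groups of the $\phi_i$, the integrand is nonpositive by the chain rule. ■

**Counterexample.** *For every $0<H<1/2$, there is a strictly stationary, centered NA sequence with sub-Gaussian terms such that $\sigma_n/n^H$ is bounded away from $0$ and $\infty$, and, for a constant $C$:*
$$P(S_n\ge xn^H)\ge\exp\big(-Cx^{1/(1-H)}\log x\big),\qquad2\le x\le n^{1-H}.\tag{4.4}$$
*In particular, no subsequence of $S_n/\sigma_n$ has a normal limit.*

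Fix $k,a\in\{1,2,4,\dots\}$, and set $r(i)=(1-|i|/k)_+$. Let $\{\xi_i\}$ and $\{G_i\}$ be independent, centered, stationary Gaussian sequences with covariances $r(i)$ and $kI(i=0)-r(i)$, respectively. The second exists because $r\ge0$ and $\sum_ir(i)=k$. Direct calculation gives
$$Var(G_1+\dots+G_j)=2\sum_{d\ge1}\min(d,j)r(d)\le k\min(j,k),\tag{4.5}$$
and this variance equals $(k^2-1)/3$ for $j\ge k$. Let $\psi_a(w)=\mathrm{sgn}(w)(|w|-a)_+$, so that $\mathcal E\psi_a^2(\xi_0)\le e^{-a^2/2}$. With $\ell=2k\lceil e^{a^2/2}\rceil$, define
$$Y_i^{(k,a)}=k^{-1}\big[\sqrt2\,G_i+\psi_a(\xi_i)-\psi_a(\xi_{i-\ell})\big].$$
This sequence is NA by Lemma 4.2. Indeed, for $i\ne j$ and apart from the factor $k^{-2}$, the $G$ terms contribute $-2r(i-j)$ to the inner product of the gradients. Since $0\le\psi_a'\le1$, the two products of $\psi_a$ terms of like sign contribute at most $2r(i-j)$, and the other two are nonpositive.

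In a sum of $j$ consecutive $Y_i^{(k,a)}$, the $\psi_a$ terms reduce to a difference of two sums of length $\min(j,\ell)$. Each has variance at most $2k\min(j,\ell)e^{-a^2/2}\le8k\min(j,k)$. With (4.5), this gives
$$Var\big(Y_1^{(k,a)}+\dots+Y_j^{(k,a)}\big)\le34\min(j/k,1).\tag{4.6}$$

Take these sequences independent, and set
$$X_i=\sum_{k,a}k^Ha^{-1}Y_i^{(k,a)} .$$
By (4.6), the series converges in $L^2$ and $\sigma_n^2=O(n^{2H})$. The sequence $\{X_i\}$ is stationary and NA. For $n\ge2$, the $G$ terms with $a=1$ and $n/2<k\le n$ give $\sigma_n^2\ge(n/2)^{2H}/2$. Each $Y_i^{(k,a)}$ is a centered function of a standard normal vector with Lipschitz constant at most $2/\sqrt k$. Gaussian concentration gives $\mathcal E\exp(\lambda Y_i^{(k,a)})\le e^{2\lambda^2/k}$, and hence $X_i$ is sub-Gaussian.

Given $x$, choose $k$ so that $N=n/k$ satisfies $x^{1/(1-H)}\le N<2x^{1/(1-H)}$. Choose the least $a$ with $e^{a^2/2}\ge N$. Then $a^2\le8\log N$ and $\ell\ge2n$. Consider the following part of $S_n$, taken from the sequence $(k,a)$:
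$$T=k^{H-1}a^{-1}\sum_{i=1}^n\psi_a(\xi_i).$$
The r.v. $S_n-T$ is symmetric and independent of $T$. Since $\psi_a(w)\ge w-a$, the event $\sum_{i\le n}\xi_i\ge2an$ implies $T\ge k^HN\ge xn^H$. The variance of $\sum_{i\le n}\xi_i$ is $nk-(k^2-1)/3\ge2nk/3$. Hence
$$P(S_n\ge xn^H)\ge\tfrac12\Phi(-3a\sqrt N),$$
which gives (4.4). Since $1/(1-H)<2$, every subsequential limit of $S_n/\sigma_n$ has heavier tails than any normal law. ■

**5. Some Applications.** We first show that, for small summands, Theorem 2.1 has the correct form.

**Corollary 5.1.** *Let $t>0$ and $0<\sigma\le\min(t,1)/10$. There is a centered NA array with $|X_{ni}|\le M_n\to0$, $s_n\to1$ and $\sigma_n\to\sigma$, for which*
$$P(|S_n|\ge t)\to\frac{200\sigma^2}{\min(t^2,1)}\,\Phi(-10\max(t,1)).$$

**Proof.** Set $w=\min(t,1)/10$ and $\varepsilon=\sigma^2/w^2$. The law $(1-\varepsilon)\delta_0+\varepsilon N(0,w^2)$ has variance $\sigma^2$ and $\tau=w^2\le1/100$. Apply Theorem 3.1(ii) and Proposition 3.1. ■

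This agrees with (2.3) up to absolute constants in the factor and in the exponent. Furthermore, the constant $\frac12$ in the exponent of (2.3) cannot be increased, however small a positive bound is imposed on $\sigma_n/s_n$. To see this, take $S=\psi_a(Z_0)$ in (3.4), with $Z_0$ standard normal. The rows are NA by Lemma 4.2, so the law of $S$ is in $\mathcal L$. Here $\mathcal ES^2\le e^{-a^2/2}$, while $\log P(|S|\ge t)\sim-t^2/2$ as $t\to\infty$.

If $s_n$ is left unrestricted, nothing beyond the first two moments constrains the limit.

**Corollary 5.2.** *Every centered law with variance at most 1 is the limit law of $S_n/\sigma_n$ for some centered NA array with $|X_{ni}|\le M_n$ and $M_n/\sigma_n\to0$.*

**Proof.** Approximate the law by a centered, compactly supported one with variance $v<1$. Mix the latter with the uniform law on $[-R,R]$, giving the uniform law the weight $(1-v)/(R^2/3-v)$. For large $R$, the mixture has variance 1 and $\tau<\infty$, and the weight tends to 0 as $R\to\infty$. Apply Theorem 3.1(ii) and Proposition 3.1 after a change of scale, and use a diagonal argument. ■

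In particular, among bounds which involve only $\sigma_n$ and $M$, Chebyshev's inequality cannot be improved in the limit $M/\sigma_n\to0$. We close with an almost sure rate, to be compared with the order $(n\log\log n)^{1/2}$ in Shao and Su (1999).

**Corollary 5.3.** *If $X_1,X_2,\dots$ are centered NA r.v.'s satisfying $|X_i|\le M$ and (4.1), then $S_n=O(n^H(\log\log n)^{1-H})$ almost surely.*

**Proof.** For $L\ge2$ and $0\le j\le L$, split $\{1,\dots,2^L\}$ into $2^j$ equal blocks, and apply (4.3) to each with $x_j=[2(j+\log L)/c_H]^{1-H}$. The probability that some block sum exceeds its bound is at most $6\sum_j2^je^{-2j}L^{-2}$, which is summable in $L$. For $n\le2^L$, $S_n$ is a sum of at most one block from each level. By the Borel–Cantelli lemma, almost surely for all large $L$:
$$\max_{n\le2^L}|S_n|\le M\sum_jx_j2^{(L-j)H}=O\big(2^{LH}(\log L)^{1-H}\big).\qquad■$$
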